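\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Part #1:} \textit{#2}\par\noindent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Strictly Convex Subspaces and\\ Uniformly Non-rotund Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The form of a representer theorem in a Banach space depends on the flat parts of the unit sphere. To treat $l^1$-type spaces, Schlegel introduced uniformly non-rotund spaces, in which every central plane section of the sphere is covered by segments. We ask which spaces can be given such a norm and, more basically, which spaces can avoid strictly convex subspaces at all. We prove that every infinite dimensional Banach space not containing $c_0$, and every non-Asplund space, has an infinite dimensional linear subspace on which the given norm is strictly convex. In particular it has strictly convex subspaces of every finite dimension. If the space contains $l^1$, the infinite dimensional subspace can be chosen closed. It follows that every infinite dimensional Banach space has smooth quotients of every finite dimension. These results strengthen theorems of Fonf and Lindenstrauss on polyhedral spaces. We also show that a separable space has an equivalent uniformly non-rotund norm if and only if it has an equivalent polyhedral norm.

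\section{Introduction}
A basic way of learning a function from data is to pick the interpolant of smallest norm. Given a real Banach space $\B$, functionals $L_1,\ldots,L_m\in\B^*$ and values $y\in\R^m$, one considers
\begin{equation}\label{eq:interpolation}
N_m(y)=\inf\{\norm{f} : f\in\B,\ L_i(f)=y_i\ \forall i=1,\ldots,m\}.
\end{equation}
The representer theorem describes the solutions through the duality mapping
\[J(f)=\{L\in\B^* : L(f)=\norm{f}^2,\ \norm{L}=\norm{f}\}:\]
an interpolant $f$ is a solution exactly when $J(f)$ contains a combination $\sum c_iL_i$. Argyriou, Micchelli and Pontil \cite{AMP} studied which regularisers can replace the norm in this statement in a Hilbert space. Schlegel took up the problem in reflexive spaces \cite{S1} and then in arbitrary spaces \cite{S2}, where he introduced approximate solutions, for which $J(f)$ only comes close to such a combination.

The geometric part of \cite{S2} deals with two opposite classes. One consists of the strictly convex spaces, whose spheres contain no segments. The other consists of the \textit{uniformly non-rotund} spaces, in which the unit circle of every two dimensional subspace is covered by segments. The second class was meant to include $l^1$ and $L^1$, but it does not. Every normed plane embeds isometrically in $L^1$, see Lindenstrauss \cite{L1}, and Kadets and Fonf \cite{KF} constructed an infinite dimensional strictly convex subspace of $l^1$.

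These examples rely on the formula for the norm, and an arbitrarily small change of norm turns any given section into a polygon. So it is natural to ask whether a suitable renorming flattens all sections at once. Which Banach spaces have an equivalent uniformly non-rotund norm? Is there even an equivalent norm on $l^1$, or on Hilbert space, for which the unit circle of every plane contains \emph{one} segment?

The closest earlier results concern Klee's polyhedral spaces \cite{K}, in which the unit ball of every finite dimensional subspace is a polytope. Lindenstrauss \cite{L2} proved that no infinite dimensional dual space is polyhedral. Fonf \cite{F1,F2} showed that the sphere of a polyhedral Banach space is covered by faces with non-empty relative interior. He deduced that such a space is \textit{Asplund}, i.e.\ its separable subspaces have separable duals, and \textit{$c_0$-saturated}, i.e.\ each closed infinite dimensional subspace contains an isomorphic copy of $c_0$. Vesel\'y \cite{V} gave another proof of the covering theorem, and De Bernardi, del R\'io, Russo and Somaglia \cite{DRRS} have recently examined it in incomplete spaces. The same two isomorphic conclusions hold for norms depending locally on finitely many coordinates, see Pechanec, Whitfield and Zizler \cite{PWZ} and Fabian and Zizler \cite{FZ}. These theorems assume flatness at every point of the sphere. For an arbitrary equivalent norm on Hilbert space they provide a section which is not a polygon, but leave open that it is a countable union of segments.

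We are going to show that both of Fonf's conclusions follow from a much weaker assumption. If a Banach space fails to be $c_0$-saturated, or fails to be Asplund, then its norm is strictly convex on an infinite dimensional, not necessarily closed, subspace (Theorem~\ref{thm:main}). Polyhedral norms and norms depending locally on finitely many coordinates admit no such subspace, so the isomorphic results just quoted are special cases. To our knowledge even the existence of a strictly convex plane in every renorming of Hilbert space is new. For spaces containing $l^1$ we obtain a closed subspace, which extends the theorem of Kadets and Fonf to every equivalent norm (Theorem~\ref{thm:l1}).

By duality, every infinite dimensional Banach space has smooth quotients of every finite dimension. For~(\ref{eq:interpolation}) this gives measurements for which the representer coefficients are determined by the data (Corollary~\ref{cor:quotient}). Finally we identify the uniformly non-rotund spaces as those in which Fonf's covering theorem holds hereditarily. Up to isomorphism the separable ones are exactly the separable polyhedral spaces (Theorem~\ref{thm:unr}).

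\section{Strictly convex subspaces}
All spaces are real. Subspaces are not assumed to be closed, and we call a closed subspace of finite codimension \textit{cofinite}. A space contains $c_0$ or $l^1$ if it has a subspace isomorphic to it.

We will remove the segments from a subspace by a convergent sequence of perturbations. This requires a small direction in which the norm strictly increases, simultaneously at all points of a compact set. The difficulty is that a perturbation may move some of these points deep into a face, where no smaller direction has any effect. We keep track of directions using types, a notion due to Krivine and Maurey \cite{KM}, in the following form.

\begin{definition}[Type]
A \textit{type} on $\B$ is a seminorm $p$ on $\B\times\R$ with $p(f,0)=\norm{f}$. Its \textit{size} is $|p|=p(0,1)$ and its \textit{dilations} are $p^{(\lambda)}(f,t)=p(f,\lambda t)$, $\lambda\neq0$. For a non-empty finite set $P$ of types we put
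\[|P|=\sum_{p\in P}|p|,\qquad P(f,t)=\max_{p\in P}\max\{p(f,t),p(f,-t)\}.\]
We say that $P$ \textit{detects} $f$ if $P(f,1)>\norm{f}$.
\end{definition}

Every $z$ in $\B$ or $\B^{**}$ defines a type $p_z(f,t)=\norm{f+tz}$. The function $P(f,t)$ is a continuous seminorm which is even in $t$. Hence it is nondecreasing in $|t|$, and by convexity
\begin{equation}\label{eq:half}
\norm{f}\leq P(f,t)\leq\norm{f}+\tfrac12\bigl(P(f,s)-\norm{f}\bigr)\qquad\mbox{for }|t|\leq s/2.
\end{equation}
We will also use a standard form of weak lower semicontinuity.

\begin{lemma}\label{lma:lsc}
Let $S$ be a continuous seminorm on $\B\times\R$, let $C\subset\B\times\R$ be compact and $\eta>0$. There is a cofinite $W\subset\B$ such that $S(f+w,t)\geq S(f,t)-\eta$ for all $(f,t)\in C$ and $w\in W$.
\end{lemma}
\begin{proof}
Take a finite $\eta/2$-net $(f_i,t_i)$ of $C$ with respect to $S$. By Hahn-Banach there are linear functionals $\Lambda_i$ with $|\Lambda_i|\leq S$ and $\Lambda_i(f_i,t_i)=S(f_i,t_i)$. Let $W=\{w:\Lambda_i(w,0)=0\ \forall i\}$. For a suitable $i$ we have $S(f+w,t)\geq\Lambda_i(f,t)\geq S(f_i,t_i)-\eta/2\geq S(f,t)-\eta$.
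\end{proof}

The next property overcomes the difficulty described above. It says that wherever a perturbation has increased the norm, an arbitrarily small direction can increase it again.

\begin{definition}[Regenerating set]\label{def:regenerating}
Let $\PP$ be a non-empty set of types of positive size which is closed under dilations. We call $\PP$ \textit{regenerating} if for every $p\in\PP$, compact $C\subset\B\times\R$, cofinite $W\subset\B$ and $\eta>0$ there are $h\in W$ with $\norm{h}\leq2|p|$ and $q\in\PP$ with $|q|\leq\eta$ such that for all $(f,t)\in C$
\begin{enumerate}[(i)]
\item $\bigl|\norm{f+th}-p(f,t)\bigr|\leq\eta$,
\item if $\norm{f+th}\geq\norm{f}+\eta$ then $\{q\}$ detects $f+th$.
\end{enumerate}
\end{definition}

It is enough to check this when $|p|=1$. Indeed, if $h$ works for $p$ and $\{(f,\lambda t):(f,t)\in C\}$, then $\lambda h$ works for $p^{(\lambda)}$ and $C$.

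\subsection{Removing segments}
Throughout this subsection $\PP$ is a regenerating set of types on $\B$. We first combine finitely many perturbations.

\begin{lemma}\label{lma:steps}
Let $P\subset\PP$ be finite, $p_1,\ldots,p_m\in P$, let $C\subset\B\times\R^m$ be compact and $M,\eta>0$. There are $h_1,\ldots,h_m\in\B$ with $\norm{h_i}\leq2|p_i|$ and a finite $Q\subset\PP$ with $|Q|\leq m\eta$ such that for all $(f,t)\in C$ the points $f_0=f$, $f_i=f_{i-1}+t_ih_i$ satisfy
\begin{enumerate}[(a)]
\item $\bigl|\norm{f_i}-p_i(f_{i-1},t_i)\bigr|\leq\eta$,
\item $p(f_i,s)\geq p(f_{i-1},s)-\eta$ for $p\in P$ and $|s|\leq M$, and in particular $\norm{f_i}\geq\norm{f_{i-1}}-\eta$,
\item if $\norm{f_i}\geq\norm{f_{i-1}}+\eta$ for some $i$, then $Q$ detects $f_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose inductively $h_i$ and $Q_i\subset\PP$ with $|Q_i|\leq i\eta$ so that $Q_i$ detects $f_i$ whenever $(f,t)$ lies in the compact set
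\[C_i=\{(f,t)\in C:\norm{f_j}\geq\norm{f_{j-1}}+\eta\mbox{ for some }j\leq i\}.\]
Start with $C_0=Q_0=\emptyset$. At step $i$ compactness gives $0<\delta\leq\eta$ with $Q_{i-1}(f_{i-1},1)\geq\norm{f_{i-1}}+2\delta$ on $C_{i-1}$. By Lemma~\ref{lma:lsc} there is a cofinite $W$ such that every choice of $h_i\in W$ satisfies (b) and
\[Q_{i-1}(f_i,1)\geq\norm{f_{i-1}}+\delta\qquad\mbox{on }C_{i-1}.\]
Apply Definition~\ref{def:regenerating} to $p_i$, the set of all $(f_{i-1},t_i)$, $W$ and $\delta$. This gives $h_i$ satisfying (a) and a type $q$. Put $Q_i=Q_{i-1}\cup\{q\}$ and let $(f,t)\in C_i$. If $\norm{f_i}\geq\norm{f_{i-1}}+\delta$ then $\{q\}$ detects $f_i$. Otherwise $(f,t)\in C_{i-1}$ and the last display shows that $Q_{i-1}$ detects $f_i$. Finally take $Q=Q_m$.
\end{proof}

We give $\R^n$ the maximum norm and write $K_n=[-1,1]^n$. In the next lemma it is essential that $\gamma$ does not depend on $\eps$.

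\begin{lemma}\label{lma:stage}
Let $T\colon\R^n\to\B$ and $\varphi\colon\R^n\to\R$ be linear, and let a finite $P\subset\PP$ detect every point of $T(K_n)$. There is $\gamma>0$ such that for every $\eps>0$ there are a linear $T'\colon\R^n\to\B$ and a finite $Q\subset\PP$ with the following properties.
\begin{enumerate}[(i)]
\item $\norm{T'-T}\leq4(n+2\norm{\varphi})|P|$.
\item $|Q|\leq\eps$ and $Q$ detects every point of $T'(K_n)$.
\item $\norm{T'u+T'v}\leq\norm{T'u}+\norm{T'v}-\gamma$ for all $u,v\in K_n$ with $\varphi(u)\geq1$ and $\varphi(v)\leq-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add to $P$ the types $p^{(-1)}$, $p\in P$. This at most doubles $|P|$, and now $P(f,t)=\max_{p\in P}p(f,t)$. Let $P$ have $l$ elements and put $k=nl$, $m=k+l$. We list $m$ pairs $(p_i,t_i)$, each consisting of a type and a linear functional on $\R^n$. The first $k$ are the pairs $(p,u\mapsto u_j)$ with $p\in P$ and $j\leq n$. The last $l$ are the pairs $(p,2\varphi)$ with $p\in P$.

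Choose $\delta>0$ with $P(Tu,1)\geq\norm{Tu}+\delta$ on $K_n$ and set $\gamma=2^{-k-1}\delta$. Given $\eps$, take $\eta>0$ with $(m+4)\eta\leq\min\{\eps,\gamma\}$. Apply Lemma~\ref{lma:steps} with $M=2+2\norm{\varphi}$ and
\[C=\{(Tu,t_1(u),\ldots,t_m(u)):u\in K_n\}.\]
The points $f_i$ depend linearly on $u$, and we put $T'u=f_m$. The bounds on $\norm{h_i}$ give (i), and $|Q|\leq\eps$. For $0\leq a<i\leq m$, properties (a) and (b) give
\begin{equation}\label{eq:lower}
\norm{f_m}\geq p_i(f_{i-1},t_i(u))-(m-i+1)\eta\geq p_i(f_a,t_i(u))-m\eta.
\end{equation}

\step{1}{$Q$ detects every point of $T'(K_n)$}
Suppose $|u_j|=1$ for some $j$. Taking $a=0$ in (\ref{eq:lower}) and maximising over the pairs belonging to this $j$, we get
\[\norm{f_m}\geq P(f_0,1)-m\eta\geq\norm{f_0}+\delta-m\eta\geq\norm{f_0}+m\eta.\]
By (c), $Q$ detects $T'u$. The remaining points follow because $Q(\lambda f,1)=\lambda Q(f,1/\lambda)\geq\lambda Q(f,1)$ for $0<\lambda\leq1$, and $Q(0,1)>0$.

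\step{2}{The strict triangle inequality}
Put $D_i=P(f_i,2)-\norm{f_i}$, so that $D_0\geq\delta$. For $i\leq k$ we have $|t_i(u)|\leq1$, so (a) and (\ref{eq:half}) give $\norm{f_i}\leq\norm{f_{i-1}}+D_{i-1}/2+\eta$. With (b) this yields $D_i\geq D_{i-1}/2-2\eta$, and hence $D_k\geq2\gamma-4\eta$. If $|\varphi(u)|\geq1$, then (\ref{eq:lower}) with $a=k$ shows
\[\norm{f_m}\geq P(f_k,2\varphi(u))-m\eta\geq\norm{f_k}+D_k-m\eta\geq\norm{f_k}+\gamma.\]
Write $f_k=Su$, so that $T'u=Su+\varphi(u)h$ with $h=2\sum_{i>k}h_i$. Let $u,v$ be as in (iii) and choose $L\in\B^*$ of norm one with $L(T'u+T'v)=\norm{T'u+T'v}$. For one $w\in\{u,v\}$ we have $\varphi(w)L(h)\leq0$. Then $L(T'w)\leq\norm{Sw}\leq\norm{T'w}-\gamma$, which proves (iii).
\end{proof}

\begin{proposition}\label{prop:range}
If $\B$ has a regenerating set of types, then there is an injective compact operator $T\colon l^\infty\to\B$ whose range is strictly convex.
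\end{proposition}
\begin{proof}
Enumerate as $\varphi_1,\varphi_2,\ldots$ the finite rational combinations of the coordinate functionals on $l^\infty$. Choose $n_1\leq n_2\leq\ldots$ so that $\varphi_k$ depends only on the first $n_k$ coordinates. We regard maps on $\R^n$ as maps on $l^\infty$ depending on the first $n$ coordinates.

We construct operators $T_k\colon\R^{n_k}\to\B$, numbers $\gamma_k>0$ and finite sets $P_k\subset\PP$ detecting every point of $T_k(K_{n_k})$, with
\begin{equation}\label{eq:small}
4(n_k+2\norm{\varphi_k})|P_k|\leq2^{-k-3}\min\{1,\gamma_1,\ldots,\gamma_{k-1}\}.
\end{equation}
Let $T_1=0$ and let $P_1$ consist of one sufficiently small type. Lemma~\ref{lma:stage}, applied to $T_k,\varphi_k,P_k$, first gives $\gamma_k$. We then choose $\eps$ so small that $T_{k+1}=T'$ and $P_{k+1}=Q$ satisfy (\ref{eq:small}) for $k+1$.

The $T_k$ converge in norm to a compact operator $T$ with $\norm{T-T_{k+1}}\leq\gamma_k/8$. Let $u,v$ be linearly independent elements of the unit ball of $l^\infty$. There is $k$ with $\varphi_k(u)\geq1$ and $\varphi_k(v)\leq-1$, and so
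\[\norm{Tu}+\norm{Tv}-\norm{Tu+Tv}\geq\gamma_k-4\norm{T-T_{k+1}}>0.\]
In particular $Tu\neq0$, so $T$ is injective. By scaling, the triangle inequality is strict for all linearly independent pairs in the range, which is strict convexity.
\end{proof}

\subsection{Existence of strictly convex subspaces}
It remains to find regenerating sets. Suppose that $\B$ is separable. Types of size one are $1$-Lipschitz for the norm $\norm{f}+|t|$. They therefore form a compact metrisable space under pointwise convergence, and this topology agrees with uniform convergence on compact sets. We fix a countable base $U_1,U_2,\ldots$ for it. The map $h\mapsto p_h$ is continuous on the unit sphere of $\B$.

In a space without $c_0$ we will approximate a type by a sum of many tiny steps, each of which has nearly the same type up to dilation. If the sum increases the norm, then convexity forces one further small step to increase it too. Part~1 below is a stabilisation of the kind familiar from asymptotic theory, see Maurey, Milman and Tomczak-Jaegermann \cite{MMT}.

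\begin{lemma}\label{lma:c0}
A separable infinite dimensional Banach space $\B$ which does not contain $c_0$ has a regenerating set of types.
\end{lemma}
\begin{proof}\leavevmode
\step{1}{Choice of the type}
We define closed infinite dimensional subspaces $\B=Y_0\supset Y_1\supset\ldots$ as follows. If some closed infinite dimensional subspace of $Y_{k-1}$ contains no unit vector $h$ with $p_h\in U_k$, let $Y_k$ be such a subspace. Otherwise let $Y_k=Y_{k-1}$.

As $k$ and the cofinite subspace $W$ vary, the sets $\{p_h:h\in Y_k\cap W,\ \norm{h}=1\}$ have the finite intersection property. Let $\tau$ be a type in all their closures. If $\tau\in U_k$, the first alternative cannot have occurred at step $k$. Hence
\begin{equation}\label{eq:stable}
\parbox{0.85\textwidth}{if $\tau\in U_k$, then every closed infinite dimensional subspace of $Y_k$ contains a unit vector $h$ with $p_h\in U_k$.}
\end{equation}
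We show that the dilations of $\tau$ form a regenerating set. Fix $C,W,\eta$ as in Definition~\ref{def:regenerating}, with $p=\tau$, and put
\[q=\tau^{(\eta)},\qquad G(f)=\max\{\tau(f,\eta),\tau(f,-\eta)\}.\]
Choose $M\geq1$ with $|t|\leq M$ on $C$. Choose $U_k\ni\tau$ all of whose members are within $\eta$ of $\tau$ on $C$.

\step{2}{Choice of $h$}
Let $\eps_i=4^{-i}\eta/2$, let $I=[-\eta/2,\eta/2]$ and let $C_0$ be the projection of $C$ to $\B$. We choose unit vectors $e_i\in Y_k\cap W$ inductively, putting $C_i=C_{i-1}+Ie_i$, so that $(e_i)$ is a basic sequence and
\begin{equation}\label{eq:tiny}
\norm{f+ae_i}\leq\tau(f,a)+\eps_i,\qquad G(f+ae_i)\geq G(f)-\eps_i\qquad(f\in C_{i-1},\ a\in I).
\end{equation}
By Lemma~\ref{lma:lsc} the second inequality holds once $e_i$ lies in a suitable cofinite subspace. Mazur's construction of basic sequences imposes a restriction of the same kind. Under these restrictions the first inequality can be met by the choice of $\tau$.

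Let $Z$ be the closed span of the $e_i$. The coefficient map $A\colon Z\to c_0$, $\sum b_ie_i\mapsto(b_i)$, is bounded. Since $c_0$ is $c_0$-saturated and $Z$ does not contain $c_0$, the map $A$ is not an isomorphism on any infinite dimensional subspace. An operator with this property has arbitrarily small norm on suitable closed infinite dimensional subspaces \cite[Prop.~2.c.4]{LT}. Take such a subspace on which its norm is at most $\eta/(4M)$. By (\ref{eq:stable}) it contains a unit vector whose type lies in $U_k$. Normalising a long partial sum of this vector, we obtain
\[h=\sum_{i=1}^Nb_ie_i\in W,\qquad\norm{h}=1,\qquad p_h\in U_k,\qquad|b_i|\leq\frac{\eta}{2M}.\]
Thus Definition~\ref{def:regenerating}~(i) holds.

\step{3}{An undetected point has gained little}
Let $(f,t)\in C$ and put $f_i=f+t\sum_{j\leq i}b_je_j\in C_i$ and $D_i=G(f_i)-\norm{f_i}\geq0$. From (\ref{eq:half}) and (\ref{eq:tiny}) we get
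\[\norm{f_i}\leq\norm{f_{i-1}}+\tfrac12D_{i-1}+\eps_i,\qquad D_i\geq\tfrac12D_{i-1}-2\eps_i.\]
Suppose that $\{q\}$ does not detect $f+th=f_N$, i.e.\ $D_N=0$. Since $D_{i-1}\leq2D_i+4\eps_i$ and $\eps_{i+1}=\eps_i/4$, downward induction gives $D_{i-1}\leq8\eps_i$ for all $i\leq N$. Therefore
\[\norm{f+th}-\norm{f}\leq5\sum_{i=1}^N\eps_i<\eta,\]
which proves Definition~\ref{def:regenerating}~(ii).
\end{proof}

When the dual is large we can instead use types generated by elements of the bidual, which also appear in the work of Maurey \cite{M}. We need the principle of local reflexivity \cite{JRZ}. It states that for finite dimensional $E\subset\B^{**}$, finite $F\subset\B^*$ and $\theta>0$ there is a linear map $S\colon E\to\B$ which fixes $E\cap\B$ and satisfies $\bigl|\norm{Sz}-\norm{z}\bigr|\leq\theta\norm{z}$ and $L(Sz)=z(L)$ for $z\in E$, $L\in F$.

\begin{lemma}\label{lma:asplund}
A separable Banach space $\B$ with non-separable dual has a regenerating set of types.
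\end{lemma}
\begin{proof}
For each $k$, if possible, choose a countable $D_k\subset\B^*$ whose annihilator $D_k^\perp\subset\B^{**}$ contains no unit vector $z$ with $p_z\in U_k$. If this is impossible let $D_k=\emptyset$. Put $D=\bigcup D_k$. Since $\B^*$ is not separable, $D^\perp\neq\{0\}$. We show that $\{p_z:0\neq z\in D^\perp\}$ is regenerating.

Fix a unit vector $z_0\in D^\perp$ and $C,W,\eta$. Write $W=\bigcap_{L\in F}\ker(L)$ with $F$ finite. Choose $U_k\ni p_{z_0}$ all of whose members are within $\eta/2$ of $p_{z_0}$ on $C$. As $z_0\in D_k^\perp$, the choice above was impossible for this $k$. So there is a unit vector $z\in(D\cup F)^\perp$ with $p_z\in U_k$. Put $q=p_{\eta z}$.

Let $M\geq1$ bound $|t|$ on $C$ and let $\eps=\min\{\eta/2,\eta^2/(5M)\}$. By compactness there is a finite subset $G$ of the unit ball of $\B^*$ such that
\[\max_{L\in G}\bigl(L(f)+sz(L)\bigr)\geq\norm{f+sz}-\eps\qquad\mbox{for }(f,t)\in C,\ s=t\pm\eta.\]
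Apply local reflexivity to the span of $z$ and a fine finite net of the projection of $C$ to $\B$. This gives $h\in\B$ with $\norm{h}\leq2$, with $L(h)=z(L)$ for $L\in F\cup G$, and with $\bigl|\norm{f+th}-\norm{f+tz}\bigr|\leq\eps$ on $C$. Thus $h\in W$ and (i) holds.

Suppose $(f,t)\in C$ and $\norm{f+th}\geq\norm{f}+\eta$. Then $t\neq0$ and $\norm{f+tz}\geq\norm{f}+\eta/2$. For $s=t+\eta\sgn t$, convexity gives $\norm{f+sz}\geq\norm{f+tz}+\eta^2/(2M)$. Testing against $G$ we find
\[q(f+th,\sgn t)=\norm{f+th+(s-t)z}\geq\norm{f+sz}-\eps\geq\norm{f+th}+\frac{\eta^2}{2M}-2\eps.\]
The right hand side exceeds $\norm{f+th}$, which proves (ii).
\end{proof}

\begin{theorem}\label{thm:main}
Let $\B$ be a Banach space which is not $c_0$-saturated or not Asplund. Then there is an injective compact operator $T\colon l^\infty\to\B$ whose range is strictly convex in the norm of $\B$. In particular $\B$ has strictly convex subspaces of every finite dimension.
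\end{theorem}
\begin{proof}
Some closed separable subspace of $\B$ satisfies the assumptions of Lemma~\ref{lma:c0} or of Lemma~\ref{lma:asplund}. Apply Proposition~\ref{prop:range} to it.
\end{proof}

So if the unit circle of every plane in $\B$ contains a single segment, however short, then $\B$ is $c_0$-saturated and Asplund. We also obtain a characterisation of the spaces without $c_0$.

\begin{corollary}\label{cor:c0}
A Banach space does not contain $c_0$ if and only if, for every equivalent norm, each of its closed infinite dimensional subspaces contains a strictly convex plane.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, the usual norm on a copy of $c_0$ is polyhedral, and it extends to an equivalent norm on the whole space.
\end{proof}

The dual statement holds in every infinite dimensional space. It applies to the approximate solutions of \cite{S2}, whether or not the infimum in (\ref{eq:interpolation}) is attained.

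\begin{corollary}\label{cor:quotient}
For every infinite dimensional Banach space $\B$ there is a linearly independent sequence $L_1,L_2,\ldots\in\B^*$ such that the following hold for every $m$.
\begin{enumerate}[(i)]
\item The quotient $\B/\bigcap_{i\leq m}\ker(L_i)$ is smooth, i.e.\ $N_m^2$ is continuously differentiable.
\item If $f_k\in\B$ satisfy the constraints in (\ref{eq:interpolation}) and $c^k\in\R^m$ satisfy $\dist(J(f_k),\sum_ic^k_iL_i)\to0$, then $c^k\to\nabla(\tfrac12N_m^2)(y)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By a theorem of Bessaga and Pe\l czy\'nski, a dual space containing $c_0$ contains $l^\infty$ \cite[Prop.~2.e.8]{LT}, and hence $l^2$. Thus $\B^*$ is not $c_0$-saturated. By Theorem~\ref{thm:main} we can choose independent $L_i$ with strictly convex span. The quotient in (i) is $(\R^m,N_m)$, and its dual norm is $c\mapsto\norm{\sum c_iL_i}$. This proves (i).

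For (ii) put $\Lambda_k=\sum_ic_i^kL_i$ and choose $\eps_k\to0$ with $\dist(J(f_k),\Lambda_k)<\eps_k$. Then $\bigl|\norm{\Lambda_k}-\norm{f_k}\bigr|\leq\eps_k$ and
\[\norm{f_k}^2-\eps_k\norm{f_k}\leq\Lambda_k(f_k)=\langle c^k,y\rangle\leq(\norm{f_k}+\eps_k)N_m(y).\]
Since $N_m(y)\leq\norm{f_k}$, this gives $\norm{f_k}\leq N_m(y)+2\eps_k$. Hence $\norm{\Lambda_k}\to N_m(y)$ and $\langle c^k,y\rangle\to N_m(y)^2$. So $(c^k)$ is bounded and each of its cluster points is a subgradient of $\frac12N_m^2$ at $y$. By (i) there is only one subgradient.
\end{proof}

The subspace in Theorem~\ref{thm:main} is not closed. For $l^1$-type spaces this can be improved. The argument is independent of the above and is given in Appendix~\ref{sec:l1}.

\begin{theorem}\label{thm:l1}
Every Banach space containing $l^1$ has a closed strictly convex subspace isomorphic to $l^1$.
\end{theorem}

\subsection{Uniformly non-rotund spaces}
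We now return to the class from \cite{S2}. All spaces in this subsection have dimension at least two.

\begin{definition}[Uniformly non-rotund space]
A Banach space $\B$ is \textit{uniformly non-rotund} if for every two dimensional subspace $E$ and every $0\neq f\in E$ there is $g\in E$ with $g\neq f$ and $\norm{f}=\norm{g}=\norm{(f+g)/2}$.
\end{definition}

By Theorem~\ref{thm:main} none of $l^p$ and $L^p[0,1]$, $1\leq p\leq\infty$, has an equivalent norm of this kind. To describe the class exactly, associate with $L\in\B^*$ of norm one the convex cone $K_L=\{f:L(f)=\norm{f}\}$. Its intersection with the unit sphere is called a \textit{true face} if $K_L$ has non-empty interior.

\begin{theorem}\label{thm:unr}
A Banach space is uniformly non-rotund if and only if in each of its closed subspaces the unit sphere is covered by true faces of that subspace. A separable Banach space has an equivalent uniformly non-rotund norm if and only if it has an equivalent polyhedral norm.
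\end{theorem}
\begin{proof}
The true faces of a plane are non-trivial segments, so the covering property implies uniform non-rotundity. Since the latter passes to subspaces, for the converse it suffices to cover the sphere of a uniformly non-rotund space $\B$ itself.

If $f,g$ are as in the definition, they are independent and the norm is linear on the cone they generate. Consequently
\begin{equation}\label{eq:onesided}
\parbox{0.85\textwidth}{for all $f,v\in\B$ there is $\delta>0$ such that the norm is affine on $[f,f+\delta v]$ or on $[f,f-\delta v]$.}
\end{equation}
We use two elementary facts. The pairs $(a,b)$ for which the norm is affine on $[a,b]$ form a closed set. For such a pair, $(a+b)/2\in K_L$ implies $a,b\in K_L$, because $\norm{\cdot}-L$ is affine and non-negative on the segment.

\step{1}{The interiors of the cones $K_L$ have dense union}
Let $V\neq\emptyset$ be open and convex. By (\ref{eq:onesided}), for each $(a,b)\in V\times V$ there are rationals $0<s<t<1$ such that the norm is affine between $a+s(b-a)$ and $a+t(b-a)$. By Baire's theorem one pair $s,t$ works on a non-empty open subset of $V\times V$. The map sending $(a,b)$ to these two endpoints is an automorphism of $\B\times\B$. Hence there are non-empty open $V_1,V_2\subset V$ such that the norm is affine on $[a,b]$ for all $a\in V_1$, $b\in V_2$.

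Fix such $a,b$ and choose $L$ with $(a+b)/2\in K_L$. For small $w$ the norm is affine on $[a+w,b-w]$, which has the same midpoint. So $a+w\in K_L$, and $a\in V$ is an interior point of $K_L$.

\step{2}{Every unit vector $f$ lies in a true face}
By (\ref{eq:onesided}) the closed sets $\{v:\mbox{the norm is affine on }[f,f+v/k]\}$, $k\in\mathbb{Z}\setminus\{0\}$, cover $\B$. So there is a non-empty open set $V$ such that the norm is affine on $[f,b]$ for all $b\in V$. By Part~1 some midpoint $(f+b)/2$ with $b\in V$ lies in a cone $K_L$ with non-empty interior. Then $f\in K_L$.

\step{3}{The separable case}
Different cones $K_L$ have disjoint interiors, so a separable space has only countably many true faces. By Part~2 a separable uniformly non-rotund space thus has a countable boundary, i.e.\ a countable set of norm one functionals such that every vector is normed by one of them. By a theorem of Fonf, a Banach space with a countable boundary has an equivalent polyhedral norm, see \cite[Section~6]{FLP}. Conversely, polyhedral norms are clearly uniformly non-rotund.
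\end{proof}

\section{Conclusions}
Strictly convex sections can be removed by renorming only in $c_0$-saturated Asplund spaces. This excludes all infinite dimensional reflexive spaces and dual spaces, and all spaces containing $l^1$. Arguments for representer theorems which need a segment in every plane section are therefore unavailable in these spaces, for any equivalent norm. In the separable case uniform non-rotundity is, up to isomorphism, the same as polyhedrality.

\subsection{Optimality}
The space $c_0$ shows that some assumption is needed in Theorem~\ref{thm:main}, and Corollary~\ref{cor:c0} shows that it is the only obstruction to the hereditary statement. Neither assumption of the theorem implies the other. Indeed $l^2$ is Asplund, while Hagler \cite{H} constructed a separable $c_0$-saturated space with non-separable dual. Completeness is needed as well, since the finitely supported sequences with the $l^1$ norm form a polyhedral normed space.

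Strictly convex subspaces cannot be replaced by smooth ones, let alone Euclidean ones. Given a plane in $l^1$, pick a coordinate which does not vanish on it. This coordinate changes sign at some non-zero point of the plane, and there the norm has a corner.

Finally, the renorming in Theorem~\ref{thm:unr} is necessary. The convex hull of the points $\pm(\cos\theta,\sin\theta)$, $\theta\in\{0,1,\frac12,\frac13,\ldots\}$, is the ball of a uniformly non-rotund plane which is not polyhedral.

\subsection{Future work}
We do not know whether every infinite dimensional Banach space without $c_0$ has a \emph{closed} infinite dimensional strictly convex subspace. The proof of Theorem~\ref{thm:l1} controls all tails of a series uniformly, whereas regenerating sets only control compact sets.

We also do not know whether a separable space without strictly convex planes must be isomorphic to a polyhedral space. Leung \cite{Le} constructed a $c_0$-saturated Orlicz sequence space with no equivalent polyhedral norm, and this would be a natural first case to examine.

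\begin{thebibliography}{99}
\bibitem{AMP} A.~Argyriou, C.~A. Micchelli and M.~Pontil. When is there a representer theorem? Vector versus matrix regularizers. \emph{J. Mach. Learn. Res.} 10 (2009).
\bibitem{DRRS} C.~A. De Bernardi, H.~del R\'io, T.~Russo and J.~Somaglia. Polyhedral normed spaces: the structural theorem and locally finite tilings. arXiv:2609.29279 (2026).
\bibitem{FZ} M.~Fabian and V.~Zizler. A note on bump functions that locally depend on finitely many coordinates. \emph{Bull. Austral. Math. Soc.} 56 (1997).
\bibitem{F1} V.~P. Fonf. Polyhedral Banach spaces. \emph{Math. Notes} 30 (1981).
\bibitem{F2} V.~P. Fonf. On the boundary of a polyhedral Banach space. \emph{Extracta Math.} 15 (2000).
\bibitem{FLP} V.~P. Fonf, J.~Lindenstrauss and R.~R. Phelps. Infinite dimensional convexity. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. Elsevier, 2001.
\bibitem{H} J.~Hagler. A counterexample to several questions about Banach spaces. \emph{Studia Math.} 60 (1977).
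\bibitem{Ja} R.~C. James. Uniformly non-square Banach spaces. \emph{Ann. of Math.} 80 (1964).
\bibitem{JRZ} W.~B. Johnson, H.~P. Rosenthal and M.~Zippin. On bases, finite dimensional decompositions and weaker structures in Banach spaces. \emph{Israel J. Math.} 9 (1971).
\bibitem{KF} M.~I. Kadets and V.~P. Fonf. Subspaces of $l_1$ with strictly convex norm. \emph{Math. Notes} 33 (1983).
\bibitem{K} V.~Klee. Polyhedral sections of convex bodies. \emph{Acta Math.} 103 (1960).
\bibitem{KM} J.-L. Krivine and B.~Maurey. Espaces de Banach stables. \emph{Israel J. Math.} 39 (1981).
\bibitem{Le} D.~H. Leung. Some isomorphically polyhedral Orlicz sequence spaces. \emph{Israel J. Math.} 87 (1994).
\bibitem{L1} J.~Lindenstrauss. On the extension of operators with a finite-dimensional range. \emph{Illinois J. Math.} 8 (1964).
\bibitem{L2} J.~Lindenstrauss. Notes on Klee's paper ``Polyhedral sections of convex bodies''. \emph{Israel J. Math.} 4 (1966).
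\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces I}. Springer, 1977.
\bibitem{M} B.~Maurey. Types and $l_1$-subspaces. In \emph{Texas Functional Analysis Seminar 1982--1983}, Longhorn Notes, 1983.
\bibitem{MMT} B.~Maurey, V.~D. Milman and N.~Tomczak-Jaegermann. Asymptotic infinite-dimensional theory of Banach spaces. \emph{Oper. Theory Adv. Appl.} 77 (1995).
\bibitem{PWZ} J.~Pechanec, J.~H.~M. Whitfield and V.~Zizler. Norms locally dependent on finitely many coordinates. \emph{An. Acad. Brasil. Ci\^enc.} 53 (1981).
\bibitem{S1} K.~Schlegel. When is there a representer theorem? Reflexive Banach spaces. arXiv:1809.10284 (2018).
\bibitem{S2} K.~Schlegel. Approximate representer theorems in non-reflexive Banach spaces. arXiv:1911.00433 (2019).
\bibitem{V} L.~Vesel\'y. Boundary of polyhedral spaces: an alternative proof. \emph{Extracta Math.} 15 (2000).
\end{thebibliography}

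\appendix
\section{Closed strictly convex copies of $l^1$}\label{sec:l1}
To prove Theorem~\ref{thm:l1} we may assume that $\B$ is $l^1$ with an equivalent norm. For the usual norm, a subspace is strictly convex if any two independent vectors in it have opposite signs in some coordinate, compare \cite{KF}. We transfer this idea using an $l^1$-type. The existence of such types is known and goes back to the blocking argument of James \cite{Ja} and to Maurey \cite{M}. We include a proof of the form we need.

\begin{lemma}\label{lma:l1type}
There are a type $\tau$ of size one, even in $t$, and a sequence $(h_i)$ in $\B$ with the following property. For every finite dimensional $E\subset\B$ and $\eps>0$ there is $n$ such that for all $f\in E$ and all summable $(a_i)_{i\geq n}$
\begin{equation}\label{eq:l1type}
\Bigl|\,\Bigl\lVert f+\sum_{i\geq n}a_ih_i\Bigr\rVert-\tau\Bigl(f,\sum_{i\geq n}|a_i|\Bigr)\Bigr|\leq\eps\Bigl(\norm{f}+\sum_{i\geq n}|a_i|\Bigr).
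\end{equation}
\end{lemma}
\begin{proof}
By a block of a sequence we mean a finite combination whose coefficients have absolute sum one. A block sequence consists of blocks with successive supports. Fix $(f,t)$ and a block sequence $H$ of the unit vector basis, and put $G(h)=\max\{\norm{f+th},\norm{f-th}\}$. The infimum of $G$ over the blocks of the $n$-th tail of $H$ increases with $n$ to a finite limit $\lambda$. Choose a block sequence $H'$ of $H$ along which $G$ tends to $\lambda$. As $G$ is convex and even, it tends to $\lambda$ uniformly on the blocks of the tails of $H'$.

The same holds for $\norm{f+th}$. Otherwise there would be $\theta>0$ and a block sequence $(g_i)$ of $H'$ with $\norm{f+tg_i}\leq\lambda-\theta$. The triangle inequality would then give $G((g_i-g_{i+1})/2)\leq\lambda-\theta/2+o(1)$, a contradiction.

Now diagonalise over a countable dense set of pairs $(f,t)$. We obtain a block sequence $(h_i)$ such that $\norm{f+th}$ converges to a limit $\tau(f,t)$ as $h$ runs through the blocks of its tails. By equicontinuity this holds for all $(f,t)$, uniformly on compact sets. The limit is a type of positive size, and it is even in $t$ because $-h$ is a block whenever $h$ is. Rescaling the $h_i$ makes the size one. Homogeneity gives (\ref{eq:l1type}) for finite sums, and continuity gives the rest.
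\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]\leavevmode
\step{1}{The embedding}
Put $\delta_j=2^{-j-1}$, $\kappa_j=\delta_j^2$ and $\eps_j=2^{-j}\kappa_{j+1}/10$. List the finitely supported rational functionals on $l^1$ of norm at most one as $\varphi_1,\varphi_2,\ldots$, so that each occurs infinitely often and $\varphi_j$ depends only on the first $j$ coordinates. Choose successive groups $H_1,H_2,\ldots$ of the $h_i$, with $j+2$ vectors in $H_j$. We take them so far out that (\ref{eq:l1type}) holds with $\eps_j$ for $f$ in the span of $H_1,\ldots,H_{j-1}$ and for combinations of $H_j,H_{j+1},\ldots$.

For $u\in l^1$ give the vectors of $H_j$ the coefficients
\[u_j,\ \delta_ju_1,\ \ldots,\ \delta_ju_j,\ \delta_j\varphi_j(u).\]
Let $m_j$ be the absolute sum of these coefficients and put $M_j=m_1+\ldots+m_j$, $M=\lim M_j$. Then $\sum_{i\leq j}|u_i|\leq M_j\leq2\sum_{i\leq j}|u_i|$, and hence $m_j\geq\kappa_jM_j$. Let $Tu$ be the sum over all groups and $f_j$ the sum over the first $j$ groups. By (\ref{eq:l1type}) with $f=0$, the map $T$ is an isomorphic embedding and $\norm{f_j}\leq2M_j$.

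\step{2}{A lower bound for the slope}
Let $c_j=(1+2^{-j})/2$. We claim that
\begin{equation}\label{eq:slope}
\tau(f_j,s)-\norm{f_j}\geq c_js\qquad\mbox{for }s\geq\kappa_{j+1}M_j.
\end{equation}
For $j=0$ we have $f_0=0$ and this is clear. Assume it for $j-1$. The convex function $\tau(f_{j-1},\cdot)$ then has slope at least $c_{j-1}$ on $[m_j,\infty)$. If $m_j>0$ this follows from $m_j\geq\kappa_jM_{j-1}$, and if $m_j=0$ then $f_{j-1}=0$. Adding a term $sh_i$ to $f_j$ in (\ref{eq:l1type}) and letting $i\to\infty$ gives
\[|\tau(f_j,s)-\tau(f_{j-1},m_j+s)|\leq\eps_j(2M_j+s)\qquad(s\geq0).\]
Using this at $s\geq\kappa_{j+1}M_j$ and at $0$, we obtain
\[\tau(f_j,s)-\norm{f_j}\geq c_{j-1}s-\eps_j(4M_j+s)\geq\Bigl(c_{j-1}-\frac{5\eps_j}{\kappa_{j+1}}\Bigr)s=c_js.\]

\step{3}{Signs of norming functionals}
Let $u\neq0$, let $g_j$ be the last vector of $H_j$ and let $a=\delta_j\varphi_j(u)$ be its coefficient. Suppose $|a|\geq\kappa_jM$ and put $s=M-M_{j-1}\geq|a|$. By (\ref{eq:l1type}), convexity and (\ref{eq:slope}),
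\begin{align*}
\norm{Tu}-\norm{Tu-ag_j}&\geq\tau(f_{j-1},s)-\tau(f_{j-1},s-|a|)-4\eps_jM\\
&\geq\tau(f_{j-1},|a|)-\norm{f_{j-1}}-4\eps_jM\geq\tfrac12|a|-4\eps_jM>0.
\end{align*}
So every $L$ of norm one with $L(Tu)=\norm{Tu}$ satisfies $\varphi_j(u)L(g_j)>0$.

If $u,v$ are linearly independent, some $\varphi$ in our list has $\varphi(u)>0>\varphi(v)$. It occurs infinitely often and $\kappa_j/\delta_j\to0$, so for some $j$ with $\varphi_j=\varphi$ the above applies to both $u$ and $v$. Thus no functional norms both $Tu$ and $Tv$, and $\norm{Tu+Tv}<\norm{Tu}+\norm{Tv}$. Hence $T(l^1)$ is strictly convex.
\end{proof}

\end{document}
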